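# Bit Blasting Joint Densities: A Polynomial That Needs Exponential Monotone Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bit blasting discretizes a continuous density to $b$ binary digits using only $\mathrm{poly}(b)$ coin flips. Garg, Holtzen, Van den Broeck and Millstein gave exact bit blastings of univariate mixed-gamma densities with decision diagrams of size $O(b)$. We show that this form of tractability fails for polynomials in three variables. For the density $(z-x^2-y^3)^2$ on the unit cube, every decomposable probabilistic circuit with nonnegative weights has size $2^{\Omega(b)}$. This holds even if each cell's probability may be wrong by a factor $2^{b/700}$, and it holds for every polynomial density that vanishes on the same surface. Hence bit blastings of the shape used by Garg et al. need exponential decision diagrams in every variable order. So does any other bit blasting, once its output is tested for equality with a uniform sample. In contrast, in any fixed dimension the square of a rational quadratic, such as $(z-x^2-y^2)^2$, has an exact bit blasting with decision diagrams of size $\mathrm{poly}(b)$.

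## 1 Introduction

Probabilistic programs often mix continuous distributions with discrete control flow. Garg et al. [1] handle such programs by *bit blasting*. They replace each continuous distribution with a small discrete program over its binary digits and compile the result to an ordered binary decision diagram (OBDD). Their main theorems concern mixtures of the densities $x^\alpha e^{\beta x}$. For these the replacement is *sound*, meaning that every interval gets exactly its true probability, and the OBDD is linear in the number of digits $b$.

These guarantees cover one variable at a time. Hierarchical models, which [1] leaves to future work, require densities that couple several variables. Polynomials are the first class one would try. They have sound bit blastings with $O(b)$ flips when their coefficients are rational, and their tables of cell probabilities have constant rank across every partition of the digits.

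First, we prove that one explicit polynomial nevertheless requires exponential size. The bound holds for all decomposable circuits with nonnegative weights. It therefore survives any change of variable order, and any move from OBDDs to richer targets such as d-DNNF.

Second, we show that a nearly identical polynomial is easy, by giving a new sound bit blasting for squares of rational quadratics. Among squares of rational polynomials, our hard example thus has the least possible degree.

**Table 1.** Compiled size for a fixed density, as a function of $b$.

| Density | Size | Reference |
|---|---|---|
| Univariate mixed-gamma | $O(b)$ | [1] |
| Polynomial, positive on the closed cube | $O(b)$ | routine, Section 2.3 |
| Square of a rational quadratic | $\mathrm{poly}(b)$ | Theorem 12 |
| $(z-x^2)^2$, digits read by significance | $2^{\Omega(b)}$ | Proposition 14 |
| $(z-x^2-y^3)^2$, any order | $2^{\Omega(b)}$ | Theorem 2 |

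The paper makes these contributions:

1. Section 2 presents the hard example and explains why the usual lower-bound arguments miss it.
2. Section 3 gives the exponential lower bound and specifies the programs to which it applies.
3. Section 4 gives the polynomial-size construction and shows that reading digits in order of significance cannot match it.

Full proofs are in the appendix.

## 2 Motivating Examples

### 2.1 Two Similar Programs

Garg et al. multiply a density by a factor by comparing that factor with a uniform sample. The following program uses this idiom twice.

```
x, y, z ~ uniform(0, 1)
gap = abs(z - x^2 - y^k) / 2
observe(uniform(0, 1) < gap)
observe(uniform(0, 1) < gap)
return (x, y, z)
```

The posterior is proportional to $(z-x^2-y^k)^2$. We ask for the smallest compiled form of its discretization, whether or not that form resembles the program. The answer is polynomial for $k=2$ and exponential for $k=3$. From now on,
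$$g=z-x^2-y^3 .$$

### 2.2 The Usual Obstacles Are Absent

*Few flips suffice.* The mean of $g^2$ over a cell of side $2^{-b}$ is at most $4$. It becomes an integer when multiplied by $(7!)^3\,2^{6b}$. So we can draw a uniform cell and a uniform integer with $6b+O(1)$ bits, and observe that the integer is below this scaled mean. This is a sound bit blasting with $9b+O(1)$ fair flips.

*The rank is constant.* The cell mean is a polynomial of degree at most six in the cell's corner. Such polynomials form a space of dimension $84$, on which setting a digit acts as a translation. The table of cell means is therefore a product of $84\times84$ matrices, one per digit, in any order (compare [2]). With negative weights, size $O(b)$ suffices.

*The support is trivial.* Every cell has positive probability.

### 2.3 Low Probability Observations

The difficulty comes from the zeros. By Bernstein's theorem, a polynomial that is positive on the closed cube is a nonnegative combination of products of factors $x^i(1-x)^{D-i}$. Each factor is, up to scale, the density of an order statistic of $D+1$ uniforms. Truncation commutes with taking order statistics, and a finite automaton can produce the digits by remembering how the prefixes compare. This classical device (see [3]) gives size $O(b)$.

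Cells near a zero have little mass, but an observation can select them. If every posterior is to be correct within a factor $K$, then observing pairs of cells forces all ratios of cell probabilities to be correct within $K^2$. We therefore measure error multiplicatively. Our bound does not concern constant error in total variation.

## 3 The Lower Bound: Key Insights

### 3.1 Closures and Circuits

A *polynomial density* is a nonzero polynomial that is nonnegative on $[0,1)^d$. We ignore normalization. A string $\sigma\in\{0,1\}^{db}$ lists $b$ digits per coordinate and so names a cell of side $2^{-b}$. Let $\mu_f(\sigma)$ be the mean of $f$ over this cell. A function $P$ *$K$-approximates* $f$ if, after rescaling $P$,
$$\mu_f/K\le P\le K\mu_f .$$

**Definition 1 (closure, after [1]).** A closure $(\varphi,\gamma,w)$ has independent flips $w$ with biases in $[0,1]$, an accepting formula $\gamma(w)$, and an output $\varphi(w)\in\{0,1\}^{db}$. Its distribution is that of $\varphi$ given $\gamma$. It is *sound* for $f$ if this distribution is proportional to $\mu_f$. It is a *bit blasting* if $|w|=\mathrm{poly}(b)$.

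**Definition 2 (mixture form).** A closure is in *mixture form* if $\varphi$ is a nest of conditionals whose guards are flips and whose branches end in tuples of flips, all these flips being distinct. There is no restriction on $\gamma$.

The appendix of [1] shows that its mixed-gamma programs have this form. So do the programs in Sections 2.2 and 4.

**Definition 3 (joint formula).** The *joint formula* of a closure is $J(w,\sigma)=\gamma(w)\wedge(\varphi(w)=\sigma)$.

This is the accepting formula of a program that runs the closure and observes that its output equals a fresh uniform sample.

**Definition 4 (circuit).** A *circuit* is an acyclic network with three kinds of gate.

- A leaf is a nonnegative function of one digit.
- A product gate has two children with disjoint scopes.
- A sum gate has nonnegative weights and children with equal scopes.

The scope of a gate is the set of digits below it. The root's scope contains all digits.

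These are the monotone, smooth, decomposable probabilistic circuits. Recall that a d-DNNF is a Boolean circuit over literals in which conjuncts share no variables and disjuncts are mutually exclusive. OBDDs and read-once branching programs convert to d-DNNFs of linear size [4].

**Lemma 1.** *Fix $d$. If the joint formula of a closure has a d-DNNF of size $S$, then its distribution has a circuit with $O(bS)$ gates. If the closure is in mixture form and $\gamma$ has a d-DNNF of size $S$, then its distribution has a circuit with $O(b|w|S)$ gates.*

### 3.2 The Main Theorem

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $f$ be a polynomial density on $[0,1)^3$ that vanishes wherever $z=x^2+y^3$ in the cube. For all sufficiently large $b$, every circuit that $2^{b/700}$-approximates $f$ has at least $2^{cb}$ gates.*

Lemma 1 transfers the bound to programs.

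**Corollary 3.** *Suppose the distribution of a closure $2^{b/700}$-approximates such an $f$.*

1. *Every d-DNNF for its joint formula has size $2^{\Omega(b)}$.*
2. *If it is a bit blasting in mixture form, every d-DNNF for $\gamma$ has size $2^{\Omega(b)}$.*

*In particular, both bounds hold for OBDDs in every variable order.*

As an example, draw $x,y$ uniformly and then draw $z\in[0,1)$ with density proportional to $g^2$. The conditional normalizer lies in $[1/12,7/3]$, so this hierarchical model is within a constant factor of $g^2$ and is also hard.

Adding a small constant removes the zeros, but the $O(b)$ bound of Section 2.3 then hides a large factor.

**Corollary 4.** *For $0<\varepsilon<1$, let $b'=\min(b,\lfloor\frac12\log_2(1/\varepsilon)\rfloor)$. If $b'$ exceeds an absolute constant, every circuit for $\mu_{g^2+\varepsilon}$ has at least $2^{cb'}$ gates.*

There are two limitations. Our constant $c$ is tiny, so the theorem is purely asymptotic. Also, outside mixture form we bound the joint formula only. We do not bound the size of separate OBDDs for $\gamma$ and the individual output digits.

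### 3.3 Zooming In on the Surface

Throughout the lower bound, $b$ is large and
$$n=\lfloor b/161\rfloor,\qquad m=23n,\qquad h=2^{-m},\qquad \tau=2^{-20n},\qquad \delta=2^{-22n}.$$
Thus $2^{-b}\le h^7$ and $2^{b/700}\le2^{n/4}$. Let $\mathbb D=\{0,h,\dots,1-h\}$ be the set of $m$-digit numbers.

**Lemma 5.** *For each $\alpha\in[1/2,3/2]$ and $\beta\in[-2,3]$ there are multiples $x_0,z_0\in[0,1)$ of $h^6$ with the following property. For all $s,s',r\in\mathbb D$, throughout the cell with corner $(x_0+h^6s,\ h^2r,\ z_0+h^6s')$,*
$$x=\alpha/2+O(h),\qquad y=h^2(r+O(h)),\qquad g=h^6\big(\beta+s'-\alpha s-r^3+O(h)\big).$$

The digits of $s$ and $s'$ occupy positions $6m+1,\dots,7m$ of $x$ and $z$. Those of $r$ occupy positions $2m+1,\dots,3m$ of $y$. All other digits are determined by $\alpha$ and $\beta$.

Now choose $\alpha,\beta,s,s',r$ independently and uniformly. This selects a random cell $\sigma$. Add independent noises $\eta_1,\eta_2$, uniform on $[0,h]$, and put
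$$t=\beta+s'-\alpha s-r^3+\eta_1+\eta_2 .$$
Let $\Lambda(t)=\delta^{-1}\max(0,1-|t|/\delta)$. Define the *weight* of an event $E$ by
$$W(E)=5\,\mathbb E[\mathbf 1_E\,\Lambda(t-\tau)].$$
Weight is carried by outcomes with $|t-\tau|\le\delta$. Whatever the other variables are, the values of $\beta$ that give such an outcome lie in $[-2,3]$. Integrating over $\beta$ therefore shows that
$$W(E)=\Pr(E)\quad\text{if $E$ does not depend on }\beta.\tag{1}$$

**Lemma 6.** *Let $f$ be as in Theorem 2. There are a number $H\ge2^{-O(n)}$ and an event $E_0$, depending only on $(\alpha,r)$ and of probability at least $1/2$, such that:*

1. *if $|t|\le\delta$, then $\mu_f(\sigma)\le2^{-n}H$;*
2. *if $E_0$ holds and $|t-\tau|\le\delta$, then $\mu_f(\sigma)\ge H$.*

Call a cell *light* if $\mu_f\le2^{-n}H$ and *heavy* if $\mu_f\ge H$. By (1), the heavy cells have weight at least $1/2$.

### 3.4 From Circuits to Rectangles

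Color the $3b$ digit variables with colors 1 and 2. A *product* is a nonnegative function of the digits of color 1 times a nonnegative function of the digits of color 2. A *rectangle* is a set of cells whose indicator is a product.

**Definition 5 (balanced coloring).** A coloring is *balanced* if each color has

- at least $j-n/50$ of the $2j$ digits formed by the first $j$ digits of $s$ and of $s'$, for every $j\le m$; and
- at least $n/3$ of digits $8n+1,\dots,9n$ of $r$.

**Lemma 7.** *For an absolute constant $C$, a circuit with $S$ gates computes a sum of at most $(S+1)^C$ products, each for some balanced coloring.*

**Lemma 8.** *Suppose a sum of $T\le2^{n/4}$ products $2^{n/4}$-approximates $f$. Then the heavy cells are covered by $O(nT)$ rectangles that contain no light cell. Each rectangle uses the coloring of one of the products.*

### 3.5 Why Can a Rectangle Not Avoid the Surface?

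It remains to show that a rectangle that misses $t\approx0$ has little weight at $t\approx\tau$. Write $e(x)=e^{2\pi ix}$. For independent random variables $u,v$ and a kernel $M$, let
$$\|M\|=\sup\big\{\,|\mathbb E\,a(u)a'(v)M(u,v)|\ :\ \mathbb E|a|^2=\mathbb E|a'|^2=1\big\}.$$

**Lemma 9.** *Let $\zeta_1,\zeta_2,u_1,u_2$ be independent, and let $t=A_1(\zeta_1)+A_2(\zeta_2)+\Psi(u_1,u_2)$. Let $I_i(\zeta_i,u_i)\in\{0,1\}$ for $i=1,2$. Assume that:*

1. *for each fixed $u_i$, the measure $B\mapsto\Pr[A_i\in B,\ I_i=1]$ has density at most $D$;*
2. *$\|e(\xi\Psi)\|\le\kappa$ whenever $2^{19n}\le|\xi|\le2^{23n}$;*
3. *$I_1I_2=0$ whenever $|t|\le\delta$.*

*Then $\mathbb E[I_1I_2\,\Lambda(t-\tau)]\le D\,(2\kappa+7\cdot2^{-n})$.*

Fix a balanced coloring. Split $s=s_1+s_2$, $s'=s_1'+s_2'$ and $r=r_1+r_2$ according to the colors of their digits, and put
$$A_i=s_i'-\alpha s_i+\eta_i .$$
The term $x^2$ in $g$ supplies the random slope $\alpha$. This slope spreads out $A_i$, although each color holds only about half of the digits.

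**Lemma 10.** *Let $\rho_{i,\alpha}$ be the density of $A_i$ given $\alpha$. Then $\Pr[\rho_{i,\alpha}(A_i)>2^{n/20}]=O(n2^{-3n/100})$.*

The term $y^3$ supplies cancellation at every relevant frequency.

**Lemma 11.** *If $2^{19n}\le|\xi|\le2^{23n}$, then $\|e(\xi(r_1+r_2)^3)\|\le2\cdot2^{-n/12}$.*

Together these make the weight of each rectangle exponentially small, which proves Theorem 2.

## 4 Sound Bit Blasting of Squared Quadratics

### 4.1 The Construction

**Theorem 12.** *Fix a nonconstant real polynomial $q$ of degree at most two in $d$ variables, whose degree-two coefficients are rational. Then $q^2$ has a sound bit blasting in mixture form with*
$$\mathrm{OBDD}(\varphi)+\mathrm{OBDD}(\gamma)=\mathrm{poly}(b)$$
*in one order of the flips. Its joint formula has a read-once branching program of size $\mathrm{poly}(b)$.*

The idea is that a number is far from zero when some multiple of it by a moderate power of two is far from an integer. Modulo one, $2^jq$ is dominated by linear terms and by products of digits whose positions sum to about $j$. A small OBDD can approximate it by reading digits outward from position $j/2$.

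We use one group of mixture components for each $j$, each with its own reading order. A telescoping identity turns these approximations into an exact representation with nonnegative coefficients.

**Lemma 13.** *Fix $d$ and $C_0$. Let $t(\sigma)$ be a multilinear polynomial of degree at most two in the digits, with $|t|\le C_0$. Suppose the coefficient of any product of two digits in positions $i,i'$ is $2^{-i-i'}$ times an integer of absolute value at most $C_0$. Let $\varepsilon\ge2^{-O(b)}$. Then $t^2+\varepsilon$ is a nonnegative combination of $\mathrm{poly}(b)$ Boolean functions, each with an OBDD of size $\mathrm{poly}(b)$ in some order.*

### 4.2 Is the Interleaving Order Enough?

The linear bound in [1] reads all first digits, then all second digits, and so on. This order fails already for a quadratic in two variables.

**Proposition 14.** *Suppose the distribution of a closure $2^{b/700}$-approximates $(z-x^2)^2$ on $[0,1)^2$. For large $b$, every OBDD for its joint formula that reads the output digits in order of significance has at least $2^{b/700}$ nodes.*

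## 5 Related Work

*Exact discretization.* Closures, soundness and the mixed-gamma construction are due to Garg et al. [1]. Slice [5] discretizes programs exactly when continuous values are compared with constants, and it excludes arithmetic. We know of no earlier bound for compiling a fixed polynomial density that holds in all variable orders.

*Negative weights.* Exponential gaps between signed and monotone circuits go back to Valiant [6]. Gaps for tensor trains and structured probabilistic circuits appear in [7, 8]. A recent result [9, Corollary 8.12] gives linear-size monotone circuits whose complements need exponential monotone decomposable circuits. The bounds in [8, 9] come from the support of a specially designed function. Full-support polynomials have been treated by communication methods [10]. Our example combines full support with constant signed width in every order, and it arises by discretizing one fixed density.

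*Branching programs for arithmetic.* Multiplication is hard for OBDDs [11] and for nondeterministic read-once programs [12]. Those bounds concern exact output bits, which a bit blasting need not compute, as Theorem 12 shows. Discarding all digit products away from one antidiagonal is a known way to approximate the middle bit of a product [12]. Repeated doubling and folding underlies small polyhedral approximations of the disk [13] and small nonnegative factorizations of $(i-j)^2$ [14]. Lemma 13 combines these two ideas and makes the result exact.

*Tools.* Rectangle decompositions of decomposable circuits are standard [15], as is randomly dividing the blocks of a computation between two players [16]. Lemma 9 follows the idea of Hatami, Hosseini and Lovett [17] that rectangles cannot detect small shifts of an inner product. Fawzi [18] uses smoothing to bound the nonnegative rank of squared inner products. Both works fix the partition, as Proposition 14 does, whereas Theorem 2 must handle partitions chosen by the circuit. Lemma 10 adapts Kaufman's proof of Marstrand's projection theorem [19].

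## 6 Conclusion and Future Work

Sound bit blasting with small compiled forms extends to squares of rational quadratics in any fixed dimension. For monotone decomposable circuits it stops at a squared cubic in three variables, even with exponential multiplicative error. Since signed weights give linear size for that example, they are a natural addition to compilers for hierarchical models.

Three questions remain open. Is some bivariate polynomial hard for all circuits? Does Theorem 12 hold for irrational quadratic forms? Can the mixture-form assumption be removed from Corollary 3(2)?

## A Proofs for the Lower Bound

### A.1 Proof of Lemma 1

In a d-DNNF for $J$, replace each flip literal by its probability and each digit literal by its indicator. Replace $\wedge$ by $\times$ and $\vee$ by $+$. By induction, each gate now computes the probability that the original gate is true, as a function of $\sigma$. Make products binary, absorb constants into weights, and equalize scopes by multiplying by leaves equal to $1$. This costs a factor $O(b)$.

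For mixture form, treat each of the at most $|w|$ branches separately. Substitute into $\gamma$ the guard values that lead to the branch, and rename the returned flips as $\sigma$. Apply the conversion above, then multiply each leaf by the probability function of the corresponding flip. Each term of the expanded circuit has exactly one leaf per digit, so each returned flip is weighted once. Finally, add the branches, weighted by the probabilities of their guard values. ∎

### A.2 Proof of Lemma 5

Let $k=\lceil\beta\rceil$. Round $\alpha/2$ and $\sqrt{k-\beta}$ down to $a,a'\in\mathbb D$. Put
$$x_0=a+h^3a',\qquad z_0=a^2+2h^3aa'+h^6k .$$
Both are multiples of $h^6$. Both lie in $[0,1)$, because $a$ is within $h$ of $[1/4,3/4]$. Moreover,
$$z_0-x_0^2=h^6(k-a'^2)=h^6(\beta+O(h)).$$
The cell has side at most $h^7$. So on the cell,
$$x^2=x_0^2+h^6(\alpha s+O(h)),\qquad y^3=h^6(r^3+O(h)),\qquad z=z_0+h^6(s'+O(h)).$$
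Subtracting gives the formula for $g$. The formulas for $x$ and $y$ are immediate. ∎

### A.3 Proof of Lemma 6

Substitute $z=g+x^2+y^3$ to write $f=\sum_{i,l}g^iy^lp_{il}(x)$. The part with $i=0$ vanishes on an open set of pairs $(x,y)$, so only terms with $i\ge1$ occur. Since $h^6\tau=2^{-158n}$ and $h^2=2^{-46n}$, Lemma 5 gives, throughout the cell,
$$f=\sum_{i\ge1,\,l}2^{-(158i+46l)n}\,\big(t/\tau+O(2^{-3n})\big)^i\,(r+O(h))^l\;p_{il}(\alpha/2+O(h)).$$
Let $N$ be the least value of $158i+46l$ with $p_{il}\ne0$, and put
$$\Phi(\alpha,r)=\sum_{158i+46l=N}r^l\,p_{il}(\alpha/2).$$
Different terms have different $l$. Hence $\Phi$ is a nonzero polynomial, and it does not depend on $n$.

If $|t|\le\delta$, then $|t/\tau|\le2^{-2n}$, so $f=O(2^{-Nn-2n})$. If $|t-\tau|\le\delta$, then $f=2^{-Nn}(\Phi(\alpha,r)+O(2^{-n}))$.

Choose $c_0>0$ so that the closed set $\{|\Phi|\le2c_0\}$ has area below $1/2$ in $[1/2,3/2]\times[0,1]$. The law of $r$ converges weakly to the uniform law. So for large $n$, the event $E_0=\{|\Phi|>2c_0\}$ has probability at least $1/2$. Since $f\ge0$, both claims hold with $H=c_02^{-Nn}$. ∎

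### A.4 Proof of Lemma 7

A *parse tree* starts at the root and keeps one child of each sum gate and both children of each product gate. It has exactly one leaf per digit. Its value is the product of its weights and leaves, and the circuit computes the sum of these values.

**Cutting into blocks.** Let $k=\lceil n/10^{10}\rceil$. Process each parse tree from the leaves upward. A leaf has load $1$, and the load of any other gate is the total passed up by its children. A gate with load at least $k$ is *marked* and passes up $0$. Every other gate passes up its load.

At most $3b/k=O(1)$ gates are marked. Cutting just above them divides the tree into pieces, each with fewer than $2k$ digits.

Group the parse trees by their set $Q$ of marked gates. There are at most $(S+1)^{3b/k}$ groups. Marked gates have distinct scopes, and one lies below another exactly when its scope is contained in the other's. Hence $Q$ determines which marked gates hang below each piece, and which block of digits the piece contains.

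The loads within a piece depend only on that piece. So pieces of trees in the same group can be recombined freely, and the result stays in the group. The group's total value therefore factors into nonnegative functions of the individual blocks.

**Coloring the blocks.** Any coloring of whole blocks makes the group a product. Color the blocks independently and uniformly. Consider the following test sets:

- the first $j$ digits of $s$ and of $s'$, for each multiple $j\le m$ of $\lfloor n/100\rfloor$;
- digits $8n+1,\dots,9n$ of $r$.

For large $n$ there are at most $2400$ test sets, each with at most $46n$ digits. In one test set, the difference between the two color counts has mean zero and variance at most $2k\cdot46n$. By Chebyshev's inequality, its absolute value exceeds $n/100$ with probability at most $10^6k/n$. Since $2400\cdot10^6k/n<1$ for large $n$, some coloring keeps all these differences within $n/100$.

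For this coloring and any $j\le m$, each color has at least $j-n/100-n/200\ge j-n/50$ of the $2j$ leading digits. Each color also has at least $n/2-n/200\ge n/3$ digits of the window of $r$. So the coloring is balanced. ∎

### A.5 Proof of Lemma 8

Let $K=2^{n/4}$ and $\lambda=H/(KT)$. Write each nonzero product as $P_1P_2$ with $\max P_1=1$. Then $\max P_2\le K\sup f$.

At a heavy cell, some product is at least $\lambda$. There $P_1\ge\lambda/(K\sup f)\ge2^{-O(n)}$. So $2^{-j-1}<P_1\le2^{-j}$ for some $0\le j\le O(n)$, and the cell lies in the rectangle
$$\{P_1>2^{-j-1}\}\cap\{P_2\ge2^j\lambda\}.$$
There are $O(nT)$ such rectangles. On each of them $P_1P_2>\lambda/2$, so $\mu_f>H/(2K^2T)\ge2^{-n}H$. ∎

### A.6 Proof of Lemma 9

We have $\Lambda(t)=\int\widehat\Lambda(\xi)e(\xi t)\,d\xi$, where $\widehat\Lambda(\xi)=\big(\sin(\pi\delta\xi)/(\pi\delta\xi)\big)^2$. By assumption 3, $\mathbb E[I_1I_2\Lambda(t)]=0$. Subtracting this zero gives
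$$\mathbb E[I_1I_2\Lambda(t-\tau)]=\int\widehat\Lambda(\xi)\,\big(e(-\xi\tau)-1\big)\,\mathbb E[I_1I_2\,e(\xi t)]\,d\xi .$$
Put
$$a_i(\xi,u_i)=\mathbb E_{\zeta_i}[I_i\,e(\xi A_i)],\qquad N_i(\xi)=\big(\mathbb E_{u_i}|a_i(\xi,u_i)|^2\big)^{1/2}.$$
By independence,
$$|\mathbb E[I_1I_2\,e(\xi t)]|\le\|e(\xi\Psi)\|\,N_1(\xi)N_2(\xi).$$
For fixed $u_i$, the function $a_i(\cdot,u_i)$ is the Fourier transform of a density bounded by $D$ with mass at most $1$. Plancherel's theorem gives $\int N_i^2\le D$, and hence $\int N_1N_2\le D$.

It remains to bound $\widehat\Lambda(\xi)\,|e(-\xi\tau)-1|\,\|e(\xi\Psi)\|$. The three factors are always at most $1$, $2$ and $1$.

- If $|\xi|<2^{19n}$, the middle factor is at most $2\pi2^{-n}$.
- If $2^{19n}\le|\xi|\le2^{23n}$, the last factor is at most $\kappa$.
- If $|\xi|>2^{23n}$, the first factor is at most $2^{-2n}$.

In each case the product is at most $2\kappa+7\cdot2^{-n}$. ∎

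### A.7 Proof of Lemma 10

Let $(\Delta,\Delta')$ be the difference of two independent copies of $(s_i,s_i')$, and let $L=\max(|\Delta|,|\Delta'|)$. Since $\eta_i$ is uniform on an interval of length $h$,
$$\int\rho_{i,\alpha}^2\le h^{-1}\Pr\big[\,|\Delta'-\alpha\Delta|<h\ \big|\ \alpha\,\big].$$
Fix $(\Delta,\Delta')\ne(0,0)$. Both entries are multiples of $h$. So if the event holds for some $\alpha$, then $|\Delta|\ge h$ and $L\le\frac52|\Delta|$. Its probability over $\alpha$ is therefore at most $2h/|\Delta|\le5h/L$. Hence
$$\mathbb E\,\rho_{i,\alpha}(A_i)=\mathbb E_\alpha\!\int\rho_{i,\alpha}^2\le5\,\mathbb E\frac1{\max(L,h)}\le5\sum_{j=0}^m2^{j+1}\Pr[L\le2^{-j}].$$
Given the first copy, the condition $L\le2^{-j}$ leaves at most nine possibilities for the pair of $j$-digit truncations of the second. By balance, that pair is uniform on at least $2^{j-n/50}$ values. The right side is thus at most $90(m+1)2^{n/50}$. Markov's inequality finishes the proof, since $1/20-1/50=3/100$. ∎

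### A.8 Proof of Lemma 11

Write $r=r_0+u+v$. Here $u$ and $v$ hold the digits of colors 1 and 2 in positions $8n+1,\dots,9n$, and $r_0$ holds all other digits. Let $M_{r_0}(u,v)=e(\xi(r_0+u+v)^3)$.

Condition on $r_0$ and apply Cauchy–Schwarz, using that the two colored parts of $r_0$ are independent. This gives
$$\|e(\xi(r_1+r_2)^3)\|\le\big(\mathbb E\|M_{r_0}\|^2\big)^{1/2}\le\big(\mathbb E\|M_{r_0}\|^4\big)^{1/4}.$$
The fourth power of the norm is at most the sum of the fourth powers of the singular values. With independent copies $u',v'$, and $\theta=6\xi(u-u')(v-v')$, this yields
$$\|M_{r_0}\|^4\le\mathbb E\,M_{r_0}(u,v)\overline{M_{r_0}(u,v')}\,\overline{M_{r_0}(u',v)}M_{r_0}(u',v')
=\mathbb E\,e\Big(\theta\big(r_0+\tfrac{u+u'+v+v'}2\big)\Big).$$
By balance, the probability that $u=u'$ or $v=v'$ is at most $2\cdot2^{-n/3}$. Otherwise both differences have absolute value between $2^{-9n}$ and $2^{-8n}$, so
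$$2^n\le|\theta|\le6\cdot2^{7n}\le2^{8n-1}.$$
Averaging over the first $8n$ digits of $r_0$ then gives a geometric sum of absolute value at most
$$\frac1{2^{8n}\,|\sin(\pi\theta2^{-8n})|}\le\frac1{2|\theta|}\le2^{-n}.$$
Hence $\mathbb E\|M_{r_0}\|^4\le3\cdot2^{-n/3}$. Taking fourth roots proves the lemma. ∎

### A.9 Proof of Theorem 2

Let $R$ be a rectangle for a balanced coloring, with no light cell. Put $D=2^{n/20}$.

The event that $\rho_{i,\alpha}(A_i)>D$ for some $i$ does not depend on $\beta$. By (1) and Lemma 10, its weight is $O(n2^{-3n/100})$.

To bound the remaining weight of $R$, fix $\alpha$ and $\beta$. Apply Lemma 9 with
$$\zeta_i=(s_i,s_i',\eta_i),\qquad u_i=r_i,\qquad \Psi=\beta-(r_1+r_2)^3 .$$
Let $I_i$ indicate that the digits of color $i$ satisfy their condition in $R$ and that $\rho_{i,\alpha}(A_i)\le D$. Assumption 1 holds by construction. Assumption 2 holds with $\kappa=2\cdot2^{-n/12}$ by Lemma 11. Assumption 3 holds by Lemma 6, because $R$ has no light cell. Averaging over $\alpha$ and $\beta$,
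$$W(\sigma\in R)\le O(n2^{-3n/100})+O(2^{n/20-n/12})=O(n2^{-3n/100}).$$

By Lemma 7, a circuit with $S$ gates is a sum of $T\le(S+1)^C$ balanced products. If $T\le2^{n/4}$, then Lemma 8 covers the heavy cells by $O(nT)$ rectangles as above. The heavy cells have weight at least $1/2$, so
$$1/2\le O(n^2\,T\,2^{-3n/100}).$$
In either case $T\ge2^{n/40}$ for large $n$. Thus $S+1\ge2^{n/(40C)}$, which proves the theorem. ∎

### A.10 Proof of Corollary 4

Sum out all digits after position $b'$. This does not increase the number of gates. At $b'$ digits, the cell mean of $g^2$ is at least the variance of $z$ on the cell, which is $4^{-b'}/12\ge\varepsilon/12$. The resulting circuit therefore $13$-approximates $g^2$, and Theorem 2 applies. ∎

## B Proofs for Squared Quadratics

### B.1 Proof of Lemma 13

For a multilinear polynomial $E$, let $\|E\|_1$ be the sum of the absolute values of its coefficients. We use the following fact.

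> (∗) If $a\ge\|E\|_1$, then $a+E$ is a nonnegative combination of $1$ and the functions $M$ and $1-M$, where $M$ ranges over the monomials of $E$.

To see this, rewrite each negative term $-\lambda M$ as $\lambda(1-M)-\lambda$.

**Rounding.** Let $R=O(b^2)$ be $100$ times the number of monomials of degree at most two. For each integer $j$, round every coefficient of $2^jt$ to a nearest multiple of $1/R$, and call the result $T_j$. The error $E_j=2^jt-T_j$ satisfies $\|E_j\|_1\le1/100$.

Let $a_j(\sigma)\in[-1/2,1/2)$ be $T_j(\sigma)$ modulo one. It takes at most $R$ values. Put $v_j=a_j+E_j$, so that $v_j\equiv2^jt\pmod1$.

**Small OBDDs.** Consider a product of two digits in positions $i,i'$. Its coefficient in $T_j$ is an integer if $i+i'\le j$. It is zero if $i+i'>j+\log_2(2C_0R)$. So the only products that affect $a_j$ or $a_{j+1}$ have $0<i+i'-j\le B$, for some $B=O(\log b)$.

Order the digits by increasing $|i-j/2|$. Since
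$$\big|\,|i-j/2|-|i'-j/2|\,\big|\le|i+i'-j|,$$
the two digits of each relevant product are at most $2d(B+1)$ places apart. An OBDD can store that many recent digits, together with two running sums modulo one. It computes $(a_j,a_{j+1})$ with width $2^{2d(B+1)}R^2=\mathrm{poly}(b)$. One more stored bit evaluates any chosen monomial $M$.

Call a function *basic* if it is the indicator of one value of $(a_j,a_{j+1})$ multiplied by $1$, $M$ or $1-M$, where $M$ has degree at most four. For each $j$ there are $\mathrm{poly}(b)$ basic functions, and each has an OBDD of size $\mathrm{poly}(b)$.

**Telescoping.** Let $\chi_j$ indicate that $|a_j|>2/5$, and put $V_j=v_j^2-\chi_j/25$. Choose a constant $j_0$ with $2^{j_0}C_0\le1/4$. Then $v_{j_0}-2^{j_0}t$ is an integer of absolute value below one. Hence $v_{j_0}=2^{j_0}t$ and $\chi_{j_0}=0$.

Choose $j_1=O(b)$ with $j_1>j_0$ and $4^{-j_1}\le\varepsilon$. Then
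$$t^2+\varepsilon=\sum_{j=j_0}^{j_1-1}4^{-j}\Big(V_j-\frac{V_{j+1}}4\Big)+4^{-j_1}(V_{j_1}+1)+(\varepsilon-4^{-j_1}).$$
We show that each term is a nonnegative combination of basic functions.

Fix a value of $(a_j,a_{j+1})$ that occurs. The integer $k=2v_j-v_{j+1}$ is within $3/100$ of $2a_j-a_{j+1}$. So $k$ is determined by this value and lies in $\{-1,0,1\}$. Substituting $2v_j=v_{j+1}+k$ gives
$$V_j-\frac{V_{j+1}}4=\Big[\frac{k^2+2ka_{j+1}}4+\frac{\chi_{j+1}}{100}-\frac{\chi_j}{25}\Big]+\frac k2E_{j+1}.$$
The bracket is a constant. There are three cases.

- *Case $k=0$.* Here $|a_j|\le0.265$, so $\chi_j=0$. The bracket is nonnegative and the last term vanishes.
- *Case $k=\pm1$ and $ka_{j+1}<-2/5$.* Here $\chi_{j+1}=1$. Also $|2a_j|\le1+ka_{j+1}+0.03<0.63$, so $\chi_j=0$. The bracket is at least $1/100$.
- *Case $k=\pm1$ and $ka_{j+1}\ge-2/5$.* The bracket is at least $1/20-1/25=1/100$.

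In every case (∗) applies. Finally, for each fixed value of $a_{j_1}$,
$$V_{j_1}+1=\big[1+a_{j_1}^2-\chi_{j_1}/25\big]+\big(2a_{j_1}E_{j_1}+E_{j_1}^2\big).$$
The bracket is at least $24/25$. The remainder has degree at most four and norm below $1/50$, so (∗) applies again.

Multiplying these representations by the indicators of the fixed values and summing proves the lemma. ∎

### B.2 Proof of Theorem 12

Scale $q$ so that its quadratic part $Q$ has integer coefficients. Let $\ell=2^{-b}$, let $p$ be the center of a cell, and let $\omega$ be uniform on $[-1/2,1/2]^d$. Then
$$q(p+\ell\omega)=q(p)+\ell\,\nabla q(p)\cdot\omega+\ell^2Q(\omega).$$
The last two terms are uncorrelated, by the symmetry $\omega\mapsto-\omega$. Therefore
$$\mu_{q^2}=\big(q(p)+\ell^2\,\mathbb EQ\big)^2+\frac{\ell^2}{12}\sum_{i=1}^d(\partial_iq(p))^2+\ell^4\operatorname{Var}Q .$$
Each expression being squared satisfies the hypotheses of Lemma 13 as a function of the digits. If $Q\ne0$, the last term is a positive constant of order $2^{-4b}$, and we share it among the $d+1$ squares. If $Q=0$, the middle term is a positive constant of order $2^{-2b}$, and we attach it to the first square. In both cases Lemma 13 gives
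$$\mu_{q^2}=\sum_{k=1}^N\lambda_kG_k ,$$
where $N=\mathrm{poly}(b)$, each $\lambda_k>0$, and each $G_k$ is Boolean with a polynomial-size OBDD in its own order.

The closure uses a chain of guard flips to select $k$ with probability proportional to $\lambda_k$. Branch $k$ has its own tuple $\sigma^{(k)}$ of $db$ fair flips. It observes $G_k(\sigma^{(k)})$ and returns $\sigma^{(k)}$. The probability of accepting and returning $\sigma$ is proportional to $\sum_k\lambda_kG_k(\sigma)$, so the closure is sound. It is in mixture form and has $\mathrm{poly}(b)$ flips.

Order the guards first and then the tuples, listing $\sigma^{(k)}$ in the order used by $G_k$. The OBDD for $\gamma$ consists of the guard chain followed by the OBDDs of the $G_k$. Each output digit needs $O(N)$ nodes.

For the joint formula, follow the guards to a branch $k$. Then read all of $\sigma^{(k)}$ while simulating $G_k$, and after each flip read the matching output digit and compare. This program is read-once and has polynomial size. ∎

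### B.3 Proof of Proposition 14

Use the experiment of Section 3.3 with $y$ omitted and $r=0$. Equation (1) and Lemmas 5, 6 and 8 hold with the same proofs. Give color 1 to the digits in positions at most $6m$, and color 2 to the rest.

Cut the variable order between the two colors, and sum over the first OBDD node reached after the cut. An OBDD with $S$ nodes then expresses the distribution as a sum of at most $S$ products.

The digits of color 1 depend only on $(\alpha,\beta)$, and those of color 2 only on $(s,s')$. For a rectangle with no light cell, apply Lemma 9 with
$$A_1=\beta+\eta_1,\quad u_1=\alpha,\quad A_2=s'+\eta_2,\quad u_2=s,\quad \Psi=-\alpha s,\quad D=1 .$$
Let $\tilde s$ be an independent copy of $s$. For $|\xi|\ge2^{19n}$, the fourth-moment bound of Section A.8 gives
$$\|e(\xi\Psi)\|^4\le\mathbb E_{s,\tilde s}\big|\mathbb E_\alpha\,e(\xi\alpha(s-\tilde s))\big|^2\le\Pr\big[|s-\tilde s|\le2^{-4n}\big]+2^{-30n}=O(2^{-4n}).$$
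So each such rectangle has weight $O(2^{-n})$. If $S\le2^{n/4}$, Lemma 8 would give $1/2\le O(nS2^{-n})$, which is false for large $n$. Hence $S>2^{n/4}\ge2^{b/700}$. ∎
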